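# A Short Proof of $k^m$-Anonymity for Disassociated Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this work, we revisit the privacy guarantee of *disassociation*, the transformation of Terrovitis, Liagouris, Mamoulis and Skiadopoulos for publishing sparse set-valued data. Their theorem states that any $m$ terms of a record appear together in $k$ records of some dataset reconstructed from the published one. The original proof takes three lemmas, an induction over a hierarchy of clusters and an analysis of conflicts between its levels. We replace it with one exchange argument, which gathers all $k$ records in a single cluster. The argument also accounts for the published subrecords that the original proof leaves unused. It places all of them, except for at most $km$ that belong to one special kind of shared chunk. This exception cannot be removed: if every subrecord must be used, as the literal wording of the original guarantee requires, the theorem fails on a dataset of eleven records. We show that splitting the special chunks restores the literal statement.

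## 1. INTRODUCTION

A published search log can identify its users even when it carries no names. Suppose that Alice knows that Bob has searched for *ferry timetable* and *oboe reeds*. If a single record holds both queries, she learns the rest of his history. Disassociation [8] counters this attack by grouping the records into clusters, cutting them into subrecords and publishing the subrecords in unordered bags, called chunks. Alice can reassemble the pieces in many ways. The main theorem of [8] says that, if she knows at most $m$ terms, one of these ways leaves her with $k$ matching records.

The difficulty of the theorem comes from chunks that are shared by several clusters. Sharing is hierarchical, and a subrecord at one level may repeat a term from a lower level, in which case the two cannot be combined. The proof in [8] first treats a single cluster in two lemmas and then proceeds by induction on the hierarchy. At each level it distinguishes cases by the location of the known terms, discards conflicting records and subrecords, and argues that either none or at least $k$ survive on each side. Conflicts on several terms are left to the reader. We know of no other proof for this setting; the later analyses [1, 2] omit shared chunks.

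The main contribution of this work is a proof that needs neither the induction nor the elimination of conflicts. We start from *one* record that matches the adversary's knowledge and we build all $k$ records in the cluster of that record. Its subrecords are compatible with that cluster, and so are their copies. It remains to move $k$ suitable subrecords from each chunk into place and to refill any record that this has emptied.

In brief, *(a)* we prove the theorem for arbitrary hierarchies and all $k$ and $m$, under the hypotheses that the original proof uses and with a stronger conclusion than it reaches, *(b)* we show that the strictest reading of the original statement is false, and *(c)* we prove that reading too after a simple post-processing step. No result of [8] is assumed.

## 2. PROBLEM DEFINITION

We adopt the setting of [8]. Figure 1 lists our notation.

| Symbol | Explanation | Symbol | Explanation |
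|---|---|---|---|
| $D, D^A$ | Original, published dataset | $C$ | Record or shared chunk |
| $P, Q$ | Simple clusters | $T^C$ | Domain of $C$ |
| $\mathcal S$ | Terms known to the adversary | $T^C_P$ | Local domain of $C$ for $P$ |

**Figure 1: Notation**

**Data.** A dataset $D$ is a finite bag of *records*, which are non-empty finite sets of *terms*. We fix positive integers $k$ and $m$. A bag of sets is *$k^m$-anonymous* if every set of at most $m$ terms that is contained in one of its members is contained in at least $k$ of them. It is *$k$-anonymous* if each member occurs at least $k$ times.

**Attack model.** The adversary sees $D^A$ and knows a non-empty set $\mathcal S$ of at most $m$ terms of a record. She combines published subrecords into *candidate records* and into whole datasets, called *reconstructions*; both are defined in Section 3. As in [8], she has no negative knowledge, and she does not reject reconstructions by replaying the heuristics that chose the clusters and chunks.

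**Anonymity guarantee.** Our target is the following.

GUARANTEE 1. *If a non-empty set $\mathcal S$ of at most $m$ terms is contained in a candidate record (in particular, in a record of $D$), then some reconstruction of $D^A$ has at least $k$ records that contain $\mathcal S$.*

A reconstruction has the published cluster sizes, has no empty record, combines no conflicting subrecords and uses no subrecord twice. These are the requirements that the proofs in [8] check. Those proofs do not go on to place the remaining subrecords. The guarantee in [8], however, is worded in terms of the set $\mathcal I(D^A)$ of datasets that can be disassociated into $D^A$. These are the *complete* reconstructions, which use every subrecord. We therefore state this reading separately.

GUARANTEE 2. *Guarantee 1 holds with a complete reconstruction.*

## 3. DISASSOCIATED DATASETS

In this section we recall the transformation of [8] and describe its output as a table. Figure 2 serves as a running example.

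**Clusters.** The records of $D$ are partitioned into *simple clusters*. These are the leaves of a forest, whose inner nodes are the *joint clusters*. Each node carries zero or more *chunks*, with pairwise disjoint sets of terms as *domains*. The chunks of a leaf are *record chunks* and those of an inner node are *shared chunks*. Each simple cluster also has a set of terms called its *term chunk*. The word "chunk" alone will always mean a record or shared chunk.

**Chunks.** Initially, the term chunk of a simple cluster $P$ holds all the terms of $P$. The nodes are processed bottom-up, and the domains at a node are drawn from the current term chunks of its leaves. A chunk $C$ receives, from every record of every such leaf $P$, the terms of that record that lie both in $T^C$ and in the current term chunk of $P$. The non-empty sets obtained in this way are the *subrecords* of $C$; equal sets count as different subrecords. Then $T^C$ is deleted from these term chunks. The published dataset $D^A$ consists of the forest, the cluster sizes, the chunks and the final term chunks.

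| Cluster | Row | Original record | Record chunk | $SC_1$ | $SC_2$ |
|---|---|---|---|---|---|
| $P_1$ | 1 | $x,a_1$ | $x$ | | $a_1$ |
| | 2 | $x,a_2$ | $x$ | | $a_2$ |
| | 3 | $x,a_3$ | $x$ | | $a_3$ |
| | 4 | $x,a_4$ | $x$ | | $a_4$ |
| | 5 | $x,b$ | $x$ | | $b$ |
| $P_2$ | 6 | $y,a_1,w$ | $y$ | $w$ | $a_1$ |
| | 7 | $y,a_2$ | $y$ | | $a_2$ |
| | 8 | $y,a_3$ | $y$ | | $a_3$ |
| | 9 | $y,a_4$ | $y$ | | $a_4$ |
| $P_3$ | 10 | $a_1,a_2,a_3,a_4,b$ | $a_1,a_2,a_3,a_4$ | | $b$ |
| | 11 | $a_1,a_2,a_3,a_4,w$ | $a_1,a_2,a_3,a_4$ | $w$ | |

**Figure 2: A disassociation for $k=m=2$.** The joint cluster $J_1$ has children $P_2,P_3$ and carries $SC_1$. The root has children $P_1,J_1$ and carries $SC_2$. The three record chunks are drawn in one column. All final term chunks are empty.

**Local domains.** By construction, each term of a record of $P$ goes to the lowest chunk on the path from $P$ to its root whose domain contains it, if there is one. For a chunk $C$ on this path, let the *local domain* $T^C_P$ be $T^C$ minus the domains of the chunks lower on the path. For any other chunk, let $T^C_P=\emptyset$. Then a record $r$ of $P$ contributes $r\cap T^C_P$ to $C$. For fixed $P$, the local domains and the term chunk are pairwise disjoint.

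A subrecord of $C$ *fits* $P$ if it is contained in $T^C_P$. This is the conflict rule of [8]: a shared subrecord cannot be attributed to a cluster that has already published one of its terms at a lower level.

We call $C$ *uniform* if each of its local domains is $\emptyset$ or $T^C$, and *mixed* otherwise. Thus, **if one subrecord of a uniform chunk fits a cluster, then all of its subrecords do.** Record chunks are uniform. In Figure 2 only $SC_2$ is mixed, since its local domain for $P_3$ is $\{b\}$.

**Reconstruction of datasets.** A *candidate record* of $P$ is a union of subrecords that fit $P$, at most one from each chunk, and of terms from the term chunk of $P$.

DEFINITION 1. *Consider a table with $|P|$ rows for each simple cluster $P$ and one column for each chunk. Each subrecord is placed in at most one cell, which lies in its own column and in a row of a cluster that it fits. No cell holds two subrecords. Each term in the term chunk of $P$ is added to one or more rows of $P$. The record of a row is the set of all its terms. The table is a* reconstruction *if no record is empty. A reconstruction is* complete *if every subrecord is placed.*

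Any dataset that is disassociated into $D^A$, including $D$, gives a complete reconstruction, as in Figure 2. Conversely, disassociating a complete reconstruction with the same clusters and domains returns $D^A$, by the disjointness noted above. So the complete reconstructions are exactly the members of $\mathcal I(D^A)$.

## 4. ANONYMIZATION PROPERTIES

We first state the three hypotheses on the published dataset and then prove the theorem.

PROPERTY 1. *Every chunk is $k^m$-anonymous.*

PROPERTY 2. *Every simple cluster $P$ has at least $k$ records. If its term chunk is empty, then it has $v\ge1$ record chunks, which together hold at least $|P|+k(h-1)$ subrecords, where $h=\min(m,v)$.*

PROPERTY 3. *Every mixed chunk is $k$-anonymous.*

Property 1 is part of the definition of disassociation in [8]. Property 2 is the hypothesis of [8, Lemma 2], with its tacit assumptions $|P|\ge k$ and $v\ge 1$ written out (see Section 5). Property 3 asks for less than [8, Property 1], which requires $k$-anonymity of every shared chunk that repeats a term from a chunk of a descendant. Every mixed chunk repeats such a term.

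THEOREM 1. *A disassociated dataset with Properties 1–3 satisfies Guarantee 1. Moreover, the reconstruction can be chosen to place every subrecord of every uniform chunk, and all but at most $km$ subrecords in total.*

PROOF. Let $r\supseteq\mathcal S$ be a candidate record of a simple cluster $P$. Call a chunk $C$ *active* if $r$ takes from it a subrecord $r_C$ that meets $\mathcal S$. These subrecords are disjoint, so at most $m$ chunks are active. Start from the table of $D$, add to every row the whole term chunk of its cluster, and fix a set $K$ of $k$ rows of $P$.

**Exchange.** Let $C$ be active. Call a subrecord of $C$ *good* if it fits $P$ and contains $\mathcal S\cap r_C$. There are at least $k$ good subrecords. Indeed, if $C$ is uniform, then all its subrecords fit $P$ because $r_C$ does, and Property 1 applies. If $C$ is mixed, Property 3 gives $k$ copies of $r_C$.

While some row of $K$ lacks a good subrecord in column $C$, a good one lies in a row outside $K$. Exchange the contents of these two cells. If a subrecord leaves $K$ and does not fit its new cluster, remove it from the table. No good subrecord is removed, and at most $k$ exchanges are made. If $C$ is uniform, nothing is removed, because the receiving row held a subrecord of $C$ before the exchange.

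Do this for every active column. Each term of $\mathcal S$ lies in some $r_C$ or in the term chunk of $P$, so every row of $K$ now contains $\mathcal S$. At most $km$ subrecords have been removed, all from mixed chunks.

**Refill.** Suppose that a row $e$ of a simple cluster $Q$ is now empty. Then $e\notin K$ and the term chunk of $Q$ is empty. By Property 2, the record chunks of $Q$ hold at least $|Q|+k(h-1)$ subrecords, where $h\ge1$, and all of them lie in rows of $Q$. We mark some of these subrecords. In each row of $K$, mark those of active chunks; there are at most $h$ per row. In each other row, mark one if there is any.

Since $e$ is empty, the number of marks is at most $kh+(|Q|-k-1)$ if $Q=P$, and at most $|Q|-1$ otherwise. Both are less than $|Q|+k(h-1)$, so some subrecord is unmarked. Move it to $e$. If the row it leaves is in $K$, that row still contains $\mathcal S$; otherwise that row keeps its marked subrecord. The number of empty rows has therefore decreased. Repeating this step yields the required reconstruction. □

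The proof never visits the levels of the hierarchy, and it treats conflicts on any number of terms alike. It also gives the literal guarantee whenever no chunk is mixed.

COROLLARY 1. *A disassociated dataset with Properties 1 and 2 and no mixed chunk satisfies Guarantee 2.*

This covers all datasets without joint clusters, and all hierarchies in which no shared chunk repeats a term from a chunk below it.

## 5. COMPLETE RECONSTRUCTIONS

The proof of the theorem is finished. In this section we show that its exception for mixed chunks is necessary, and we explain how a publisher can avoid it.

**Mixed chunks.** The hypotheses of [8] do not imply Guarantee 2.

EXAMPLE 1. *In Figure 2 every chunk is $2$-anonymous, and every simple cluster $P$ has one record chunk with $|P|\ge2$ subrecords. So Properties 1–3 hold, as does [8, Property 1]. Let $\mathcal S=\{x,b\}$.*

*A complete reconstruction must place the eight subrecords $\{a_i\}$ of $SC_2$ in eight different rows. None of them fits $P_3$, whose records already contain every $a_i$. Since $P_2$ has four rows, at least four of them go to the five rows of $P_1$. Hence at most one row of $P_1$ receives $\{b\}$. Only rows of $P_1$ contain $x$, so no dataset in $\mathcal I(D^A)$ has two records that contain $\mathcal S$.*

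On this input, the proof of Theorem 1 with $K=\{4,5\}$ moves $\{b\}$ from row 10 to row 4 and leaves out one copy of $\{a_4\}$.

The example is also consistent with the algorithm of [8]. With $maxClusterSize=6$, HORPART splits on $x$ and then on $y$, and VERPART produces the record chunks shown. Each remaining term lies in exactly two term chunks. If REFINE breaks this tie in favor of $w$, it joins $P_2$ with $P_3$ and then $J_1$ with $P_1$. The criterion [8, Equation 1] holds at both joins, with both sides equal to $2/6$ and to $10/11$ respectively.

**Splitting.** Given a mixed chunk $C$, put two terms of $T^C$ in the same group if they belong to $T^C_P$ for the same simple clusters $P$. To *split* $C$ is to replace it with its projections on the groups. This uses only the contents of $D^A$.

COROLLARY 2. *If a disassociated dataset has Properties 1 and 2, then the dataset obtained by splitting all its mixed chunks satisfies Guarantee 2.*

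PROOF. Splitting preserves the union of the domains at each node. The result is thus a disassociation of $D$ with the same record chunks and term chunks, and the local domains of the other chunks do not change. The chunk of a group $G$ has the local domains $G\cap T^C_P$, each equal to $\emptyset$ or $G$, so it is uniform. A non-empty subset of $G$ lies in as many subrecords as before. Properties 1 and 2 are therefore preserved, and Corollary 1 applies. □

In Figure 2, splitting separates $b$ from $a_1,\dots,a_4$, after which row 4 can become $\{x,a_4,b\}$. A publisher who splits does not need to test any chunk for $k$-anonymity.

**Correctness of the algorithm.** The algorithm of [8] enforces Properties 1 and 3 by testing each chunk as it is formed. It tests the count of Property 2 after forming the record chunks, and on failure it moves a term to the term chunk. At that stage a cluster with an empty term chunk necessarily has $v\ge1$.

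The original proof relies on two further conditions that the algorithm does not test. The first is $|P|\ge k$, used when [8, Lemma 2] adds $|P|-k$ records to the $k$ matching ones. It is needed, since a term published only in a smaller cluster cannot appear in $k$ rows. The second is that the hypothesis of that lemma still holds after the shared chunks are formed, which [8, Lemma 3] assumes. It is needed as well.

EXAMPLE 2. *Let $k=m=2$. Take one cluster with records $\{a\},\{b\},\{a,b\},\{w\}$ and one with records $\{c\},\{c\},\{w\}$. With record chunks over $\{a\}$, $\{b\}$ and $\{c\}$, both term chunks equal $\{w\}$ and Property 2 holds. Sharing $w$ empties both term chunks. Eight one-term subrecords must now fill seven rows, so at most one row of any reconstruction contains $\{a,b\}$.*

Both conditions can be met whenever $|D|\ge k$. It suffices to merge clusters of fewer than $k$ records with others before forming chunks, and to reject any join that would violate Property 2. The output then satisfies Guarantee 1 by Theorem 1 and, after splitting, Guarantee 2 by Corollary 2.

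## 6. RELATED WORK

Protection against identity disclosure was formalized as $k$-anonymity in [5, 6] and relaxed to $k^m$-anonymity for set-valued data in [7]. *Anatomy* [10] publishes the original values while hiding the links between them. *Slicing* [3] does so by permuting the cells of each column within a bucket of rows. Our table is the picture used in *Slicing*, with columns that may span several buckets.

**Disassociation.** The closest work is [8], to which the transformation, the theorem and its hypotheses are due. Three ingredients of our proof also come from there: drawing $k$ subrecords from each relevant chunk, using the duplicates that $k$-anonymity provides, and the count $kh+|P|-k$ behind the refill step. What we add is to fix one matching record and its cluster first, which removes the induction and the conflict analysis, and to work by exchanges on the original table, which accounts for the remaining subrecords. Disassociation was later adapted to health records in [4].

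**Attacks.** Barakat et al. [2] describe the *cover problem*, and Awad et al. [1] counter it with partial suppression. Their adversary rejects reconstructions that the vertical partitioning heuristic would have cut differently, in the spirit of the minimality attack [9]. Neither [8] nor Theorem 1 protects against such an adversary. Example 1 is of a different kind, since it depends on a shared chunk and uses no knowledge of the heuristics. To the best of our knowledge it has not been observed before.

## 7. CONCLUSIONS

In this paper, we proved the anonymity theorem for disassociation with one exchange step and one refill step, for simple and joint clusters at once. The proof yields every requirement on a reconstruction that the original argument checks, and it leaves at most $km$ subrecords unplaced. It leaves none unplaced unless a chunk is mixed. With mixed chunks a suitable complete reconstruction may not exist, and splitting them before publication ensures that it does.
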